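\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\byp}{\stackrel{\rm P}{\longrightarrow}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm P}}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{o_{\rm P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Ec}{\mathcal E}
\newcommand{\hd}[1]{\begin{center}{\sc #1}\end{center}}
\newcommand{\sub}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\st}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\it Proof.} }

\begin{document}

\begin{center}
{\large\bf THE EXACT COST OF UNKNOWN CONDITIONAL VARIANCES IN
NONSTATIONARY SEMI-LINEAR AUTOREGRESSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small The optimal weighted estimator of $a$ in the equation
$\xi_k=af(\xi_{k-1})+\epsilon_k$ with martingale difference noise
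involves the conditional variances of the noise. Suppose it is known
only that they are described by some function from a class $\Sc$.
We prove that computable-from-data weights come within the factor
$\cosh^2(\gamma/2)$ of the optimum, and that this factor cannot be
lowered. Here $\gamma$ is the scale at which the sequential
fat-shattering dimension of $\log\Sc$ becomes finite. Neither
stationarity nor stability of the equation is assumed. We also obtain
a criterion for growing classes and lower bounds for arbitrary
estimators.}
\end{quote}

\hd{1. Introduction}

Suppose that the observations satisfy
$$
\xi_k=aX_k+\epsilon_k,\qquad X_k=f(\xi_{k-1}),\qquad k=1,\ldots,n,
$$
with a known Borel function $f$ and an unknown number $a$. The
sequence $(\xi_k)$ is adapted to a filtration $(\F_k)$, and
$$
\E(\epsilon_k|\F_{k-1})=0,\qquad
q\le\sigma_k^2:=\E(\epsilon_k^2|\F_{k-1})\le\upsilon,
$$
where $q>0$ and $\upsilon$ are known constants.

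Below, $\byp$ and $\op$ refer to convergence in probability as
$n\to\infty$, and $C$ stands for various constants. For a predictable
sequence of weights $h=(h_k)$ put
$$
Q_m=\sum_{k\le m}h_kX_k,\qquad M_m=\sum_{k\le m}h_k\epsilon_k,\qquad
G_m=\sum_{k\le m}h_k^2\sigma_k^2,
$$
and let $S_m=\sum_{k\le m}X_k^2$, $I_m=\sum_{k\le m}X_k^2/\sigma_k^2$.
The estimator
\begin{equation}\label{est}
\check a_n=Q_n^{-1}\sum_{k\le n}h_k\xi_k
\end{equation}
has the error $M_n/Q_n$. Ivanenko [1] measures its quality by the
functional $V_n(h)=nG_n/Q_n^2$. His main result in discrete time
(Theorem 1 with Corollary 1) is that $V_n$ is least, and equal to
$n/I_n$, when $h_k=X_k/\sigma_k^2$. These are also Godambe's optimal
weights [2]. We call the resulting estimator $a_n^*$ the {\it oracle}
and study the ratio
$$
R_n(h)=\frac{V_n(h)}{\min V_n}=\frac{I_nG_n}{Q_n^2}\ge1
\qquad(R_n=\infty\hbox{ if }Q_n=0).
$$

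The oracle is not available unless the variances are known. To
describe partial knowledge, let an $\F_{k-1}$-measurable element $z_k$
of a measurable space $Z$ be observed at time $k-1$. It may be
$\xi_{k-1}$, the time $k/n$, the whole past or an exogenous variable,
and its dynamics are arbitrary. We suppose that $\sigma_k^2$ is close
to $s(z_k)$ for an unknown member $s$ of a given class $\Sc$. Weights
are called {\it feasible} if $h_k$ is a measurable function of
$\xi_0,\ldots,\xi_{k-1},z_1,\ldots,z_k$, which may depend on $n$. The
setting of [1] corresponds to $z_k=\sigma_k^2$, with $\Sc$ consisting
of the identity map.

Estimators as good as the oracle were constructed in [3, 4] for
independent observations, in [5] for ergodic Markov chains, and in
[6, 7, 8] for variances that are nonstationary but regular in time. In
[9] the variance is minimized over a possibly misspecified class of
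weights for independent groups of data. Recent efficiency bounds for
stationary mixing series are given in [10]. When nothing is known, the
least squares weights $h_k=X_k$ satisfy
$R_n\le(q+\upsilon)^2/(4q\upsilon)$ by Kantorovich's inequality (see
[11]). I know of no earlier determination of the best ratio for a
general class $\Sc$ under arbitrary dynamics.

Several tools come from sequential prediction. The dimension used
below is that of Rakhlin, Sridharan and Tewari [12], who showed that
its finiteness at all scales characterizes online learnability. Our
experts modify Littlestone's algorithm [13] in the manner of [12, 14],
and they are combined by a product rule of the kind studied in [15].
Sharp scales for the non-sequential dimension in independent sampling
are investigated in [16].

Our aim is to find the smallest value of $R_n$ that feasible weights
can guarantee, for every class $\Sc$ (Theorems 1 and 2). The upper
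bound needs none of the Lipschitz, contraction and averaging
assumptions of [1]. In Section 3 we compare our conditions with those
of [1] and pass from the family (\ref{est}) to all estimators
(Theorems 3 and 4). Only discrete time is treated.

\hd{2. The main results}

Let $\Sc$ be a nonempty class of measurable functions
$Z\to[q,\upsilon]$ that has a countable subclass dense for pointwise
convergence. A {\it tree} of depth $d$ is a sequence of maps
$\zeta_k:\{0,1\}^d\to Z$, $k\le d$, such that $\zeta_k(b)$ depends
only on $b_1,\ldots,b_{k-1}$. It is {\it $r$-shattered} by
$\Vc\subset\Sc$ if there are numbers $c_k(b)>0$, with the same
dependence on $b$, such that for every $b$ some $s_b\in\Vc$ satisfies,
for all $k$,
$$
s_b(\zeta_k(b))\le c_k(b)\ \hbox{ if }b_k=0,\qquad
s_b(\zeta_k(b))\ge e^rc_k(b)\ \hbox{ if }b_k=1.
$$
Let $d_r(\Vc)$ be the supremum of the depths of such trees, with
$d_r(\emptyset)=-1$. This is the sequential fat-shattering dimension
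of $\log\Vc$. Put
$$
\gamma=\inf\{r>0:d_r(\Sc)<\infty\},\qquad K=\cosh^2(\gamma/2).
$$
Thus $0\le\gamma\le\log(\upsilon/q)$. The {\it width} of a set
$J\subset[q,\upsilon]$ is $\log(\sup J/\inf J)$. The intervals of a
finite partition of $[q,\upsilon]$ are called {\it cells}, and
$\Vc(z,J)=\{s\in\Vc:s(z)\in J\}$.

The model, including $a$, may change with $n$, so the statements below
are uniform ones. In the following conditions $H_n>0$ and $D_n\ge1$
are nonrandom. For a fixed class we always take $D_n=1$.

\st{C1.} $S_n/H_n$ and $H_n/S_n$ are bounded in probability, and for
all $\delta>0$
$$
H_n^{-1}\sum_{k\le n}X_k^2\one\{D_nX_k^2>\delta H_n\}\byp0.
$$
\st{C2.} For all $\delta>0$
$$
\lim_{L\to\infty}\limsup_{n\to\infty}\pr\Big\{\sum_{k\le n}X_k^2\,
\E\big(\epsilon_k^2\one\{|\epsilon_k|>L\}\,|\,\F_{k-1}\big)
>\delta H_n\Big\}=0.
$$
\st{C3.} $\displaystyle\inf_{s\in\Sc}H_n^{-1}\sum_{k\le n}
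X_k^2\,|\sigma_k^2-s(z_k)|\byp0$.

\smallskip
None of the normalized sums $S_n/H_n$, $I_n/H_n$ is required to
converge. A model is called {\it exact} if $\sigma_k^2=s(z_k)$ for all
$k$ with a nonrandom $s\in\Sc$.

\sub{The upper bound}

\st{Theorem 1.} {\it There are feasible weights $\hat h$, not
depending on $H_n$, such that under {\bf C1}--{\bf C3}
$$
R_n(\hat h)\le K+\op(1).
$$
More precisely, for these weights
\begin{equation}\label{key}
\max_{m\le n}(G_m-Q_m)^+=\op(H_n),\qquad
\max_{m\le n}(I_m/K-Q_m)^+=\op(H_n).
\end{equation}
The same holds for classes $\Sc=\Sc_n$ depending on $n$, if
$\gamma\ge0$ is any number such that $d_r(\Sc_n)=O(D_n)$ for every
$r>\gamma$.}

\pf Passing to a countable dense subclass does not affect {\bf C3} and
does not increase $d_r$. So we keep the number $\gamma$ and assume
$\Sc$ countable. Then $d_r(\Vc)\ge d$ if and only if $\Vc$ contains
one of countably many finite subclasses. This makes all the objects
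below measurable.

{\it Step 1: construction.} For each {\it level} $l\ge1$ fix a
partition into $B_l$ cells of width at most $1/l$. Put
$$
r=\gamma+1/l,\quad d_l=d_r(\Sc)+1,\quad \gamma_l=\gamma+3/l,\quad
K_l=\cosh^2(\gamma_l/2).
$$
For growing classes, $d_l$ may be infinite for finitely many $n$. Such
a level is given zero advice and zero stakes below.

For nonempty $\Vc$, call a cell $J$ {\it heavy} at $z$ if
$d_r(\Vc(z,J))=d_r(\Vc)$. Two heavy cells cannot satisfy
$\inf J'\ge e^r\sup J$, since their trees could then be joined at the
root $z$ into a deeper tree shattered by $\Vc$. So the union of the
heavy cells has width at most $\gamma_l$. Let $c$ be its infimum
($c=q$ if it or $\Vc$ is empty) and set
$$
g=g(\Vc,z)=\frac{2}{c(1+e^{\gamma_l})}\le\frac1q.
$$
If $v$ belongs to a heavy cell, then $|1-gv|\le\tanh(\gamma_l/2)$, and
therefore
\begin{equation}\label{heavy}
2g-g^2v=\frac{1-(1-gv)^2}{v}\ge\frac1{K_lv}.
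\end{equation}

Put $\hat h_k=0$ when $X_k=0$. Divide the other times into {\it epochs}
$$
\Ec_j=\{k\le n:X_k\ne0,\ 2^{j-1}<S_k\le2^j\},\qquad j\in\mathbb Z.
$$
For $k\in\Ec_j$ let $\kappa=2/q$ and
$$
p_k=2^{-j}X_k^2,\qquad L_k=(D_np_k)^{-1/4},\qquad
A_k=\kappa(1+\kappa L_k),
$$
$$
y_k=\min\{(\xi_k-\bar a_kX_k)^2,L_k\},\qquad
\bar a_k=S_k^{-1}\sum_{i\le k}X_i\xi_i.
$$
The event $\{k\in\Ec_j\}$ and the quantities $p_k,L_k,A_k$ are
predictable. We call $p_k$ the {\it mass} of the time $k$. The total
mass of an epoch is at most 1.

An {\it expert} consists of a level $l$, a type $\iota\in\{0,1\}$,
numbers $U_k\in[0,1]$ and cells $J_k$ of level $l$. Let $\pi$ be the
law under which $l$ has probability $2^{-l}$ and, given $l$, the other
components are independent and uniform. Put
$$
\pi_l=2^{-l-1}(e\,lB_l)^{-d_l},\qquad \lambda_l=l\log(4/\pi_l).
$$
An expert starts each epoch with the class $\Vc=\Sc$ and the capital
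$W=1$. At a time $k$ of the epoch its advice and its stake are
$$
u_k=2\iota\,g(\Vc,z_k)\in[0,\kappa],\qquad
\alpha_k=\lambda_lp_k\one\{\lambda_lp_kA_k\le1/2\}.
$$
Then, if $U_k>e^{-d_lp_k}$, it replaces $\Vc$ by $\Vc(z_k,J_k)$. With
$W_{k-1}$ denoting the capital before time $k$ and $0/0=0$, define
$$
w_k=\frac{\int W_{k-1}\alpha_ku_k\,{\rm d}\pi}
{\int W_{k-1}\alpha_k\,{\rm d}\pi},\qquad \hat h_k=w_kX_k,
$$
$$
W_k=W_{k-1}\big(1+\alpha_k(u_k-w_k)(1-w_ky_k)\big).
$$
These weights are feasible, and $0\le w_k\le\kappa$. The term added to
1 in the last formula has modulus at most $\alpha_kA_k\le1/2$. By the
choice of $w_k$, $\int W_k\,{\rm d}\pi=1$ at all times.

{\it Step 2: many experts follow $s$.} Fix a sample path, an epoch, a
function $s\in\Sc$, a level $l$ and a type. Call $k$ a {\it miss} if
$s(z_k)$ is not in a heavy cell of the expert's current class. Let
$P_l$ be the sum of the $d_l$ largest masses in the epoch. An expert
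of this level and type is {\it good} if its misses have total mass at
most $1/l+P_l$. We claim that the good experts have $\pi$-measure at
least $\pi_l$.

Suppose that the class at the beginning of time $t$ is $\Vc\ni s$.
List the times $k\ge t$ of the epoch that would be misses if $\Vc$
were never replaced. If their mass is at most $1/(ld_l)$, demand that
there be no further replacement. This has probability
$\exp(-d_l\sum_{k\ge t}p_k)$.

Otherwise take the shortest initial part of the list whose mass
exceeds $1/(ld_l)$. Demand that the next replacement occur at a time
$k$ of this part, with $J_k\ni s(z_k)$. Since $1-e^{-x}\ge xe^{-x}$,
for a given $k$ this has probability at least
$$
\exp\Big(-d_l\sum_{t\le i\le k}p_i\Big)\frac{d_lp_k}{B_l}.
$$
Such a replacement keeps $s$ in the class and lowers $d_r$. Repeat the
procedure from the next time on. Summing over $k$ and using induction
on $d_r(\Vc)$, we see that all the demands are met with probability at
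least
$$
\exp\Big(-d_l\sum_{k\ge t}p_k\Big)(lB_l)^{-d_r(\Vc)}.
$$
There are at most $d_l$ stages. In each stage the misses, except
possibly the last one, have mass at most $1/(ld_l)$. This proves the
claim.

{\it Step 3: one epoch.} Fix $l$, and let $j=j_n$ be nonrandom with
$2^j/H_n$ bounded away from $0$ and $\infty$. In this step sums run
over $k\in\Ec_j$, $k\le m$. The terms $\op(1)$ are uniform in $m$ and
in the experts of level $l$. By {\bf C1},
\begin{equation}\label{lind}
\sum p_k\one\{D_np_k>\delta\}=\op(1)\quad\hbox{for all }\delta>0.
\end{equation}
Both $d_l$ and $\lambda_l$ are $O(D_n)$. When $D_np_k\le\delta\le1$ we
thus have $\lambda_lp_kA_k\le C\delta^{3/4}$ and
$\lambda_lp_kA_k^2\le C\delta^{1/2}$. When $D_np_k>\delta$, the
quantity $\alpha_kA_k^2\le A_k/2$ is bounded by a constant depending
on $\delta$. Hence (\ref{lind}) gives
\begin{equation}\label{small}
P_l+\sum p_k\one\{\alpha_k=0\}+\lambda_l^{-1}\sum\alpha_k^2A_k^2=\op(1).
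\end{equation}

Let $\tilde y_k=\min(\epsilon_k^2,L_k)$ and
$\eta_k=\tilde y_k-\E(\tilde y_k|\F_{k-1})$. Write
$y_k-\sigma_k^2=\eta_k+\rho_k$, so that
$$
|\rho_k|\le|y_k-\tilde y_k|+\E\big((\epsilon_k^2-L_k)^+|\F_{k-1}\big).
$$
The function $\min(x^2,L)$ is Lipschitz with constant $2\sqrt L$.
Consequently
$$
|y_k-\tilde y_k|\le2\sqrt{L_k}\,|X_k|\,|\bar a_k-a|
\le4p_k^{3/8}\,2^{-j/2}\Big|\sum_{i=1}^kX_i\epsilon_i\Big|.
$$
By Doob's inequality, the maximum of
$2^{-j}(\sum_{i=1}^kX_i\epsilon_i)^2$ over the times with $S_k\le2^j$
has mean at most $4\upsilon$. Also $\max p_k\le P_l=\op(1)$. Together
with {\bf C2} and (\ref{lind}), this yields
\begin{equation}\label{rem}
\sum p_k|\rho_k|=\op(1).
\end{equation}

For an arbitrary expert put $\beta_k=\alpha_k(u_k-w_k)w_k$. It is
predictable, and $|\beta_k\eta_k|\le\alpha_kA_k$. By Hoeffding's lemma
$$
Y_m=\exp\sum\big(\beta_k\eta_k-\alpha_k^2A_k^2/2\big)
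$$
is a supermartingale, and so is $\int Y_m\,{\rm d}\pi$. Hence, outside
an event of probability at most $\pi_l\le2^{-l}$, we have
$\int Y_m\,{\rm d}\pi\le1/\pi_l$ for all $m$. We work outside that
event.

By {\bf C3} choose $s\in\Sc$, depending on the path, with
$\sum p_k|\sigma_k^2-s(z_k)|=\op(1)$. Let $W_m$ be the capital earned
in $\Ec_j$ up to time $m$. By Markov's inequality, each of the sets
$\{W_m>4/\pi_l\}$ and $\{Y_m>4/\pi_l^2\}$ has $\pi$-measure at most
$\pi_l/4$. By Step 2, for each $m$ and each type some good expert of
level $l$ avoids both sets. Since $\log(1+x)\ge x-x^2$ for
$|x|\le1/2$, this expert satisfies
\begin{align*}
\sum\alpha_k(u_k-w_k)(1-w_k\sigma_k^2)
&=\sum\alpha_k(u_k-w_k)(1-w_ky_k)+\sum\beta_k(\eta_k+\rho_k)\\
&\le3\log\frac4{\pi_l}+\frac32\sum\alpha_k^2A_k^2
+\lambda_l\kappa^2\sum p_k|\rho_k|.
\end{align*}
Divide by $\lambda_l$ and apply (\ref{small}) and (\ref{rem}):
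\begin{equation}\label{reg}
\sum p_k(u_k-w_k)(1-w_k\sigma_k^2)\le3/l+\op(1).
\end{equation}

For type 0 this says that
$\sum p_k(w_k^2\sigma_k^2-w_k)\le3/l+\op(1)$. For type 1 we have
$u_k=2g_k$, and we use the identity
$$
(2g-w)(1-w\sigma^2)=2g-g^2\sigma^2-w+\sigma^2(g-w)^2.
$$
At a time that is not a miss, (\ref{heavy}) gives
$$
2g_k-g_k^2\sigma_k^2\ge(K_l\sigma_k^2)^{-1}-2q^{-2}|\sigma_k^2-s(z_k)|.
$$
The misses have mass at most $1/l+\op(1)$, and all the terms are
bounded. So (\ref{reg}) implies
$$
\sum p_k\big((K\sigma_k^2)^{-1}-w_k\big)\le C/l+\op(1),
$$
with $C$ depending only on $q$ and $\upsilon$. The weights $w_k$ do
not depend on $l$, and $l$ is arbitrary. Therefore the contribution of
$\Ec_j$ to each maximum in (\ref{key}) is $\op(H_n)$.

{\it Step 4: all epochs.} Let $N>1$. The epochs with $2^j<H_n/N$
contribute at most $CH_n/N$ in total. Those with $2^j>2NH_n$ are empty
when $S_n\le NH_n$. The number of the remaining epochs is bounded in
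$n$. Letting $n\to\infty$ and then $N\to\infty$, we obtain
(\ref{key}). Finally, $I_n/H_n$ and $H_n/I_n$ are bounded in
probability, so (\ref{key}) gives
$R_n=(I_n/Q_n)(G_n/Q_n)\le K+\op(1)$. \hfill$\Box$

\smallskip
Denote by $\hat a_n$ the estimator (\ref{est}) with the weights
$\hat h$.

\st{Corollary 1.} {\it If $\gamma=0$ in Theorem 1, then
$\sqrt{H_n}\,(\hat a_n-a_n^*)\byp0$.}

\pf Let $M_n^*=\sum_{k\le n}X_k\epsilon_k/\sigma_k^2$. The quadratic
characteristic of $M-M^*$ at time $n$ is $G_n-2Q_n+I_n$, which is
$\op(H_n)$ by (\ref{key}). Hence $M_n-M_n^*=\op(\sqrt{H_n})$. By the
Cauchy--Schwarz inequality
$(Q_n-I_n)^2\le I_n(G_n-2Q_n+I_n)=\op(H_n^2)$. It remains to compare
$M_n/Q_n$ with $M_n^*/I_n$, where $M_n^*/\sqrt{H_n}$ is bounded in
probability. \hfill$\Box$

\sub{The lower bound}

We first extract trees on which only two values matter.

\st{Lemma 1.} {\it Take a partition into $B$ cells of width less than
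$r$, and let $d_r(\Sc)\ge m\ge1$. Then there are cells $J_0,J_1$, with
$J_0$ to the left of $J_1$ and $J_0\cup J_1$ of width at least $r$,
and a tree of depth at least $c_Bm$, such that for every $b$ some
$s_b\in\Sc$ satisfies $s_b(\zeta_k(b))\in J_{b_k}$ for all $k$. Here
$c_B>0$ depends only on $B$.

For a fixed class there are $v_0,v_1\in[q,\upsilon]$ with
$v_1\ge e^\gamma v_0$ such that, for all $n$ and $\delta>0$, some tree
of depth $n$ and some functions $s_b\in\Sc$ satisfy
\begin{equation}\label{tree}
|s_b(\zeta_k(b))-v_{b_k}|\le\delta\quad\hbox{for all }b,k.
\end{equation}}

\pf Call a pair of cells as in the statement {\it wide}. For nonempty
$\Vc$, let $\Phi(\Vc)$ be the sum, over the wide pairs, of the
greatest depths of the corresponding trees for $\Vc$. We may assume
that $\Phi=\Phi(\Sc)$ is finite. Call $J$ {\it stable} at $z$ if
$\Vc(z,J)\ne\emptyset$ and $\Phi(\Vc(z,J))=\Phi(\Vc)$. Every summand
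of $\Phi$ is monotone in $\Vc$. So two stable cells cannot form a wide
pair, for their trees could be joined at $z$. Thus the union of the
stable cells has width less than $r$.

Follow a branch $b$ of an $r$-shattered tree of depth $m$, starting
with $\Vc=\Sc$. Whenever $s_b(\zeta_k(b))$ lies in an unstable cell
$J$, record $(k,J)$ and replace $\Vc$ by $\Vc(\zeta_k(b),J)$. The
record has at most $\Phi$ entries. It also determines $b$. Indeed, if
two branches had the same record, then at the node where they part the
values of their functions would lie in a set of width less than $r$,
contrary to shattering. Hence
$$
2^m\le\sum_{i\le\Phi}\binom miB^i\le(2B)^\Phi(3/2)^m.
$$
So $\Phi\ge m\log(4/3)/\log(2B)$, and one of its summands is at least
$\Phi/B^2$.

If $\gamma>0$, let $r\uparrow\gamma$, let the widths of the cells tend
to 0 and the depths to infinity, and take a subsequence along which
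$J_0$ and $J_1$ converge to points. This gives (\ref{tree}). If
$\gamma=0$, take any $s$ and $z$, a constant tree, and $v_0=v_1=s(z)$.
\hfill$\Box$

\smallskip
For a pair $v_0,v_1$ we write $\bar v=(v_0+v_1)/2$ and
$K'=\bar v^2/(v_0v_1)$. Then $(v_0^{-1}+v_1^{-1})/2=K'/\bar v$, and
$K'\ge K$ for the pair in (\ref{tree}).

\st{Lemma 2.} {\it With respect to some filtration, let $h_k$ and
$X_k$ be predictable, $|X_k|\le C$, and let $b_k\in\{0,1\}$ be adapted
and conditionally uniform given the past. Form $G_m$ and $I_m$ with
$v_{b_k}\in[q,\upsilon]$ in place of $\sigma_k^2$. For every
$\delta>0$ there is $c=c(\delta,C,q,\upsilon)>0$ such that, with
probability at least $1-(m+2)e^{-cm}$,
$$
Q_m^2\le G_m(S_m/\bar v+\delta m),\qquad
|I_m-K'S_m/\bar v|\le\delta m.
$$}

\pf The second bound follows from Azuma's inequality. For the first,
let $0<\tau<1$, $N=2+2\tau^{-1}\log(1/\tau)$ and $\eta=\tau^3/N$.
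Group the indices with $h_k\ne0$ according to the value of
$\lfloor\tau^{-1}\log|h_k|\rfloor$, and number the groups in order of
appearance. There are at most $m$ groups, and membership in each is
predictable. By Azuma's inequality, with probability at least
$1-me^{-cm}$ the sum of $v_{b_k}-\bar v$ over every group is at least
$-\eta m$.

On this event multiply all the $h_k$ by a common factor so that
$\sum h_k^2=m$ (the case $h=0$ is trivial). Then $G_m\ge qm$. At most
$N$ groups contain an index with $\tau\le|h_k|\le1/\tau$; let $\Gamma$
be their union. In each of these groups the smallest $h_k^2$ is at
most $\tau^{-2}$, and any two $h_k^2$ differ by a factor at most
$e^{2\tau}$. Therefore
$$
G_m\ge e^{-2\tau}\bar v\sum_{k\in\Gamma}h_k^2-\tau m.
$$
Outside $\Gamma$ we have $|h_k|\le\tau(1+h_k^2)$. Hence
$$
|Q_m|\le e^\tau\sqrt{S_m(G_m+\tau m)/\bar v}+2C\tau m,
$$
and it suffices to take $\tau$ small. \hfill$\Box$

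\smallskip
The lower bounds are proved under the following condition on $(f,a)$.

\st{F.} $f\not\equiv0$, and either $a=0$, or $f$ is Lipschitz with a
constant $C_f$ such that $|a|C_f<1$.

\st{Theorem 2.} {\it Let {\bf F} hold and let $h$ be any feasible
weights.

{\rm(a)} For a fixed class, there is a sequence of exact models with
this $a$ and uniformly bounded $X_k$ and $\epsilon_k$, satisfying
{\bf C1}--{\bf C3} with $H_n=n$, in which $R_n(h)\ge K-\op(1)$.

{\rm(b)} If $\limsup_nd_r(\Sc_n)/n>0$ for some $r>0$, there are such
models (with $D_n=1$ in {\bf C1}) and $c>0$ such that
$\pr\{R_n(h)>1+c\}\to1$ along a subsequence.}

\pf Let $[x]$ denote the unit mass at $x$. Choose $x_0$ with
$f(x_0)\ne0$, a number $x_1>|x_0|+2\sqrt\upsilon$, and
$0<\omega\le1/2$ with $\omega x_0^2<q$. For $v\in[q,\upsilon]$ put
$$
\psi=\frac{[x_1]+[-x_1]-2[0]}{2x_1^2},\qquad
\varphi_v=\omega\frac{[x_0]+[-x_0]}2+(1-\omega)[0]+(v-\omega x_0^2)\psi.
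$$
This is a symmetric law with variance $v$. Its masses on
$\{0,\pm x_0,\pm x_1\}$ are bounded below uniformly in $v$, so
$\varphi_v/\varphi_{v'}\le e^{C|v-v'|}$.

Let $\xi_0=0$ and let the noises have laws of this form. By {\bf F}
the $X_k$ are bounded. Moreover, $|X_k|+|X_{k+1}|\ge|f(x_0)|$ whenever
$\epsilon_k=x_0$. So for some $c_0>0$ and all large $m$
\begin{equation}\label{Slow}
\pr\{S_m\ge c_0m\}\ge1-e^{-c_0m}.
\end{equation}
In particular, {\bf C1} and {\bf C2} hold.

(a) Take the tree (\ref{tree}) with $\delta=1/n$. For a word $b$ let
$\pr_b$ be the exact model with $z_k=\zeta_k(b)$ and independent
noises $\epsilon_k\sim\varphi_{s_b(z_k)}$. Draw $b$ uniformly.

Consider also the reference law under which, given $b$, the noises
have the laws $\varphi_{v_{b_k}}$. Under it Lemma 2 applies, with the
filtration generated by the pairs $(b_k,\epsilon_k)$. Together with
(\ref{Slow}), it gives $R_n\ge K'-\op(1)$. The true joint law has a
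bounded density with respect to the reference law, and
$\sigma_k^2/v_{b_k}=1+O(1/n)$. So the same bound holds under the true
law. Choose $\delta_n\to0$ so slowly that
$\pr\{R_n<K-\delta_n\}\to0$. For some $b=b^{(n)}$ the
$\pr_b$-probability of this event does not exceed its average.

(b) Use cells of width at most $\delta<r/4$. Along a subsequence,
Lemma 1 gives trees of depth $m\le n$ with $m/n$ bounded below. Pick
$v_i\in J_i$; then $v_1/v_0\ge e^{r/2}$. Define $\pr_b$ as in (a),
keeping $z_k$ constant after time $m$.

Under the reference law for the first $m$ steps, Lemma 2 and
(\ref{Slow}) give $Q_m^2/G_m\le(1-c_1)I_m$ with probability at least
$1-e^{-c_2m}$ for large $m$. The constants $c_1,c_2>0$ do not depend
on $\delta$. Passing to the true law multiplies probabilities by at
most $e^{C\delta m}$, and changes $G_m$ and $I_m$ by factors between
$e^{-\delta}$ and $e^\delta$. For small $\delta$ we get
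$Q_m^2/G_m\le(1-c_1/2)I_m$ with probability tending to 1. By the
Cauchy--Schwarz inequality,
$$
Q_n^2/G_n\le Q_m^2/G_m+I_n-I_m\le I_n-c_1I_m/2.
$$
By (\ref{Slow}), $I_m/I_n$ exceeds a positive constant with
probability tending to 1. Now choose $b$ as in (a). \hfill$\Box$

\hd{3. An illustration}

We begin with the stable case considered in [1]. Conditions CP1 and
CP2 of that paper are not needed. Note, however, that our $\upsilon$
is a constant, whereas in [1] it may be $\F_0$-measurable.

\st{Lemma 3.} {\it Let $a$ be fixed, $|f(x)|\le C_f|x|$ and
$|a|C_f<1$. Suppose that $\xi_0$ and $n/S_n$ are bounded in
probability and
$$
\lim_{N\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k\le n}
\E\,\epsilon_k^2\one\{|\epsilon_k|>N\}=0.
$$
Then {\bf C1} and {\bf C2} hold with $H_n=n$ and any $D_n=o(n)$.}

\pf With $\varrho=|a|C_f$ we have
$\xi_k^2\le(1-\varrho)^{-1}(\varrho^k\xi_0^2+
\sum_{i\le k}\varrho^{k-i}\epsilon_i^2)$. So for every $N$
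$$
X_k^2\le CN^2+\Gamma_k,\qquad\Gamma_k\ge0,\qquad
\sum_{k\le n}\Gamma_k\le C\Big(\xi_0^2+
\sum_{k\le n}\epsilon_k^2\one\{|\epsilon_k|>N\}\Big).
$$
Thus $n^{-1}\sum\Gamma_k$ tends to 0 in probability as $n\to\infty$
and then $N\to\infty$. Since $X_k^2\one\{X_k^2>2CN^2\}\le2\Gamma_k$,
we obtain {\bf C1}. The sum in {\bf C2} is at most
$CN^2\sum\E(\epsilon_k^2\one\{|\epsilon_k|>L\}|\F_{k-1})
+\upsilon\sum\Gamma_k$. Let $n$, $L$ and $N$ tend to infinity in this
order. \hfill$\Box$

\st{Corollary 2.} {\it Let $f\not\equiv0$ be Lipschitz with constant
$C_f$, $f(0)=0$ and $|a|C_f<1$. Feasible weights with $R_n\byp1$ in
all sequences of models that satisfy the hypotheses of Lemma 3 and
{\bf C3} with $H_n=n$ exist if and only if $d_r(\Sc_n)=o(n)$ for every
$r>0$.}

\pf Necessity is Theorem 2(b). For sufficiency, a diagonal argument
gives $D_n=o(n)$ with $d_{1/l}(\Sc_n)=O(D_n)$ for all $l$. Apply Lemma
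3 and Theorem 1 with $\gamma=0$. \hfill$\Box$

\smallskip
From now until Section 4 the class is fixed. An {\it estimator} is any
measurable function of $\xi_0,\ldots,\xi_n,z_1,\ldots,z_n$. If
$I_n/H_n\byp1$, the oracle satisfies, for all $N$,
\begin{equation}\label{oracle}
\limsup_{n\to\infty}\E\min\{N,I_n(a_n^*-a)^2\}\le1.
\end{equation}
To see this, stop $M^*$ just before $I_k$ exceeds $(1+\delta)H_n$. The
next theorem shows that without the variances the corresponding
minimax constant is $K$. Its estimator stops at a prescribed level of
information, an idea familiar from fixed accuracy estimation [17].

\st{Theorem 3.} {\it Call a sequence of models $(H_n)$-admissible if
it satisfies {\bf C1}--{\bf C3} and $I_n/H_n\byp1$.

{\rm(a)} For every sequence $(H_n)$ there are estimators $\tilde a_n$
such that, in all $(H_n)$-admissible sequences and for all $N$,
$$
\limsup_{n\to\infty}\E\min\{N,H_n(\tilde a_n-a)^2\}\le K.
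$$

{\rm(b)} Let $(f,a_0)$ satisfy {\bf F}. There is $\Lambda>0$ with the
following property for $H_n=\Lambda n$. For any estimators $T_n$ and
any $\delta>0$, there are $N$ and an $(H_n)$-admissible sequence with
$a=a_0+O(n^{-1/2})$ such that
$$
\liminf_{n\to\infty}\E\min\{N,H_n(T_n-a)^2\}\ge K-\delta.
$$}

\pf (a) Use the weights $\hat h_k$ until $Q$ reaches $H_n/K$. Reduce
the weight at the crossing time so that this level is hit exactly, and
put the later weights equal to zero. The new weights are feasible; we
mark their characteristics by a tilde. By (\ref{key}),
$\tilde Q_n/H_n\byp1/K$.

The quantity $\tilde G_n-\tilde Q_n$ is at most a convex combination
of two consecutive values of $G_m-Q_m$. So
$\tilde G_n\le H_n/K+\op(H_n)$. Also
$\tilde G_n\le\kappa\upsilon H_n/K$ surely. Therefore
$\E\tilde M_n^2=\E\tilde G_n\le(1+o(1))H_n/K$. The assertion follows
because $\tilde a_n-a=\tilde M_n/\tilde Q_n$.

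(b) Take the tree (\ref{tree}) with accuracy $n^{-2}$. Let
$\bar\varphi=\varphi_{\bar v}=(\varphi_{v_0}+\varphi_{v_1})/2$. For
small $\mu$ and $i=0,1$ define, on the support of $\bar\varphi$,
$$
\varphi_{i,\mu}(x)=\varphi_{v_i}(x)+\frac{\mu x}{\bar v}\bar\varphi(x)
+\mu^2\psi(x),\qquad
\bar\varphi_\mu=\frac{\varphi_{0,\mu}+\varphi_{1,\mu}}2,\qquad
\chi_\mu=\frac{\varphi_{1,\mu}}{2\bar\varphi_\mu}.
$$
The law $\varphi_{i,\mu}$ has mean $\mu$ and variance $v_i$.

For real $t$ and large $n$ define a law $\pr_t$ as follows. Put
$\xi_0=0$ and $\mu_k=tX_k/\sqrt n$. At time $k$ draw
$\eta_k\sim\bar\varphi_{\mu_k}$ and an independent uniform variable
$U_k$, and set
$$
\xi_k=a_0X_k+\eta_k,\quad b_k=\one\{U_k\le\chi_0(\eta_k)\},\quad
i_k=\one\{U_k\le\chi_{\mu_k}(\eta_k)\},\quad z_k=\zeta_k(b).
$$
The $X_k$ are bounded by {\bf F}.

Given the past, $(i_k,\eta_k)$ takes the value $(i,x)$ with
probability $\varphi_{i,\mu_k}(x)/2$. In particular,
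$(i_k,\ldots,i_n)$ is uniform and independent of the past. Condition
on the whole word ${\bf i}=(i_1,\ldots,i_n)$, and take the filtration
generated by the pairs $(\eta_k,b_k)$. The conditional law of $\eta_k$
is then $\varphi_{i_k,\mu_k}$. We obtain a model with
$$
a=a_0+t/\sqrt n,\qquad\epsilon_k=\eta_k-\mu_k,\qquad
\sigma_k^2=v_{i_k}.
$$
Thus $\pr_t$ is a mixture of such models. Since
$\pr_t\{b_k\ne i_k\}=O(n^{-1/2})$ uniformly in $k$, the function $s_b$
shows that the quantity in {\bf C3} tends to 0 under $\pr_t$.

Under $\pr_0$ the $\eta_k$ are independent and identically
distributed. By {\bf F}, $\xi_k$ approaches a stationary ergodic
solution geometrically fast. So $S_n/n\byp\nu$ for a constant $\nu$,
which is positive by (\ref{Slow}). The observations are functions of
$(\eta_k,U_k)_{k\le n}$ that do not involve $t$. For these variables a
Taylor expansion gives, under $\pr_0$,
\begin{equation}\label{lan}
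\log\frac{{\rm d}\pr_t}{{\rm d}\pr_0}
=t\Delta_n-\frac{t^2\nu}{2\bar v}+\op(1),\qquad
\Delta_n=\frac1{\bar v\sqrt n}\sum_{k\le n}X_k\eta_k.
\end{equation}
By the martingale central limit theorem, $\Delta_n$ is asymptotically
$\mathcal N(0,\nu/\bar v)$. By contiguity $S_n/n\byp\nu$ under each
$\pr_t$. Hence $I_n/n\byp\Lambda:=K'\nu/\bar v$ under each $\pr_t$, by
the second bound of Lemma 2.

The local asymptotic minimax theorem [18, Theorem 3.11.5] states that,
under (\ref{lan}), every bounded even loss $\ell$ that is continuous
and nondecreasing in $|x|$ satisfies
$$
\sup_{\Theta\ {\rm finite}}\liminf_n\max_{t\in\Theta}
\E_t\,\ell\big(\sqrt n(T_n-a_0)-t\big)\ge
\int\ell\,{\rm d}\mathcal N(0,\bar v/\nu).
$$
For $\ell(x)=\min(N,\Lambda x^2)$ the right side tends to $K'\ge K$ as
$N\to\infty$. This gives $N$ and values $t_n$ in a finite set for
which the required bound holds under $\pr_{t_n}$.

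It remains to select one component of the mixture. By Markov's
inequality there are sets of words ${\bf i}$, of probability tending
to 1, on which the convergences $I_n/n\byp\Lambda$ and {\bf C3} hold
uniformly for the conditional laws. The loss is bounded, so one of
these words has risk at least the average risk minus $o(1)$. The
selected models also satisfy {\bf C1} and {\bf C2}, because $X_k$ and
$\epsilon_k$ are bounded. \hfill$\Box$

\st{Remark.} In Theorem 3(b) the variances disagree with $s_b(z_k)$ at
about $\sqrt n$ times, as {\bf C3} permits. I do not determine the
minimax constant for arbitrary estimators when only exact models are
allowed. For convex classes, however, the next theorem decides when
such estimators can match the oracle.

\st{Theorem 4.} {\it Let $\Sc$ be convex and $f\not\equiv0$.
Estimators $T_n$ that satisfy (\ref{oracle}) in place of $a_n^*$, for
all $N$, all $(H_n)$ and all $(H_n)$-admissible sequences of exact
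models, exist if and only if $\gamma=0$.}

\pf If $\gamma=0$, take $T_n=\hat a_n$ and use Corollary 1. Now let
$\gamma>0$, and denote the pair in (\ref{tree}) by $u_0<u_1$.

We first show, adapting an argument of Hodges [19], that there are
$v_0\ne v_1$ in $[q,\upsilon]$ with the following property. For all
$M$ and $\delta>0$ there are points $\zeta^1,\ldots,\zeta^M$ and
functions $s_0,\ldots,s_M\in\Sc$ such that
\begin{equation}\label{thr}
|s_i(\zeta^j)-v_0|\le\delta\quad(j\le i),\qquad
|s_i(\zeta^j)-v_1|\le\delta\quad(j>i).
\end{equation}

In a {\it subtree}, the two successors of a node are taken from its
0-side and its 1-side. Subtrees inherit (\ref{tree}). If the nodes of
a tree of depth $m_1+\dots+m_B$ are coloured with $B$ colours, then
for some $i$ there is a subtree of depth $m_i$ and colour $i$. This
follows by induction: lower $m_i$ by one for the colour $i$ of the
root, and consider both halves of the tree.

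Start with a very deep tree for $(u_0,u_1)$ and the class $\Sc$. At
step $i=0,1,\ldots$ pick $s_i$ in the current class. Pass to a deep
subtree on which $s_i$ is within $\delta$ of one point $w_i$ of a
fixed finite grid. Let $\zeta^{i+1}$ be its root, and choose
$c_i\in\{0,1\}$ with $|u_{c_i}-w_i|\ge(u_1-u_0)/2$. Continue with the
$c_i$-side of the root and with those functions of the current class
that are within $\delta$ of $u_{c_i}$ at $\zeta^{i+1}$.

Retaining $M+1$ steps with the same pair $(c_i,w_i)$, we get
(\ref{thr}) with $v_0=u_{c_i}$ and $v_1=w_i$. By compactness the pair
$(v_0,v_1)$ can be made independent of $M$ and $\delta$.

Take $M=2^n-1$ and $\delta=n^{-2}$. Bisection of the points $\zeta^j$
gives a tree of depth $n$ satisfying (\ref{tree}) for $(v_0,v_1)$. The
function $\bar s=(s_0+s_M)/2$ belongs to $\Sc$ and is within $n^{-2}$
of $\bar v$ at all the nodes. Construct the laws $\pr_t$ of the
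preceding proof with this tree and $a_0=0$. Suppose that $T_n$ has the
property in the theorem. We interpret these laws in two ways.

First, do not condition on ${\bf i}$. In the filtration generated by
$(\eta_k,b_k)$ the noise $\eta_k-\mu_k$ has variance $\bar v$. Adding
$(\bar s(z_k)-\bar v)\psi$ to the conditional law of $\eta_k$ gives an
exact model within total variation distance $O(1/n)$ of $\pr_t$. In it
$I_n/n\byp\nu/\bar v$. So for all $t$ and $N$
\begin{equation}\label{r1}
\limsup_n\E_t\min\{N,(\sqrt nT_n-t)^2\}\le\bar v/\nu.
\end{equation}

Second, under $\pr_0$ we have ${\bf i}=b$. Given $b$, the law is
within total variation distance $O(1/n)$ of the exact model with
independent noises $\varphi_{s_b(z_k)}$. Selecting $b$ as at the end
of the preceding proof, we obtain for all $N$
\begin{equation}\label{r2}
\limsup_n\E_0\min\{N,nT_n^2\}\le1/\Lambda<\bar v/\nu.
\end{equation}

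By (\ref{r2}), the pair $(\sqrt nT_n,\Delta_n)$ converges in law under
$\pr_0$ along a subsequence, say to $(T,\Delta)$. By (\ref{lan}) and
Le Cam's third lemma, it converges under every $\pr_t$. In the limit
$Y=\bar v\Delta/\nu$ has the law $\mathcal N(t,\bar v/\nu)$, and the
conditional law of $T$ given $Y$ does not depend on $t$. By (\ref{r1})
and (\ref{r2}), the quadratic risk of $\E(T|Y)$ as an estimator of $t$
is at most $\bar v/\nu$ everywhere and is smaller at $t=0$. This
contradicts the admissibility of $Y$ as an estimator of a
one-dimensional normal mean [20]. \hfill$\Box$

\hd{4. Examples}

Functions attached to different branches of an $r$-shattered tree
differ by a factor at least $e^r$ at some node. Hence
\begin{equation}\label{net}
d_r(\Sc)\le\log_2N
\end{equation}
whenever $\log\Sc$ is covered by $N$ uniform balls of radius less than
$r/2$.

\st{Example 1.} Let $Z=[0,1]$, and let $\Sc$ consist of the functions
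$$
\exp(\ell(z)+\beta\one\{z>\theta\}),
$$
where $\beta\ge0$ is given, $\theta\in[0,1]$, and $\ell$ is
1-Lipschitz with $|\ell|\le1$. By (\ref{net}), $\gamma\le\beta$.
Bisection in $\theta$ gives $\gamma\ge\beta$. So the smooth factor
costs nothing, and the jump costs exactly $\cosh^2(\beta/2)$. For a
doubling of the variance this is $9/8$.

The class of all nondecreasing functions $[0,1]\to[q,\upsilon]$,
$q<\upsilon$, is convex, and bisection gives
$\gamma=\log(\upsilon/q)$. Its ordinary, non-sequential,
fat-shattering dimension is finite at every scale. Nevertheless, least
squares is minimax for it by Theorem 2, and no estimator matches the
oracle by Theorem 4.

\st{Example 2.} The loss can occur without exogenous variables and in
a model that does not depend on $n$. Let $f(x)=x$, $a=0$, $\xi_0=0$,
$z_k=\xi_{k-1}$ and
$$
\sigma_k^2=q+(\upsilon-q)\one\{|\xi_{k-1}|>\theta\},\qquad
\theta\in[\sqrt\upsilon,\sqrt\upsilon+1].
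$$
Let $N$ be the number of nonzero terms among
$\xi_1,\ldots,\xi_{k-1}$. Let $x$ be the midpoint of the interval that
contains $\theta$ after $N$ bisections of its range. Given the past,
let $\xi_k$ equal $\pm x$ with probability $\sigma_k^2/(2x^2)$ each,
and 0 otherwise.

Draw $\theta$ uniformly. If $X_k\ne0$, then $\sigma_k^2$ is determined
by a binary digit of $\theta-\sqrt\upsilon$ not yet used, which is
uniform given the observations. If $X_k=0$, we may put $h_k=0$ without
increasing $R_n$, and use an independent coin as $b_k$. Also
$\liminf S_n/n>0$ almost surely. Lemma 2 and the Borel--Cantelli lemma
now show that, for any feasible weights and almost every $\theta$,
$$
\liminf_{n\to\infty}R_n(h)\ge\frac{(q+\upsilon)^2}{4q\upsilon}
\quad\hbox{almost surely}.
$$

\st{Example 3.} Let $f(x)=x$, $\xi_0=0$ and
$\E(\epsilon_k^4|\F_{k-1})\le C$. Let $a\in[-1,1]$ be fixed, and let
$\sigma_k^2=s(k/n,\xi_{k-1})$, where
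$s:[0,1]\times\mathbb R\to[q,\upsilon]$ is an unknown uniformly
continuous function. Cover $[0,1]\times[-n^{2/3},n^{2/3}]$ by a grid
of squares with side $1/\log n$. Let $\Sc_n$ consist of the
$[q,\upsilon]$-valued functions that are constant on each square and
equal to $q$ elsewhere. By (\ref{net}), $d_r(\Sc_n)=O(D_n)$ for all
$r>0$, with $D_n=n^{3/4}$.

For $|a|<1$ take $H_n=n$. Since
$\epsilon_k^2\le2(X_k^2+X_{k+1}^2)$, the ratio $n/S_n$ is bounded in
probability, and Lemma 3 applies.

For $|a|=1$ take $H_n=n^2$. The interpolated martingales
$a^{[nt]}\xi_{[nt]}/\sqrt n$ are tight in $C[0,1]$ by the fourth
moment bound. Every limit is a continuous martingale with quadratic
characteristic at least $qt$, so it is almost surely not identically
zero. This gives {\bf C1}, and {\bf C2} follows from the moment bound.

In both cases $\max_k|\xi_k|/\sqrt n$ is bounded in probability, so
{\bf C3} follows from uniform continuity. By Corollary 1, one
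estimator is asymptotically equivalent to the oracle for all these $a$
and $s$, including the unit roots.

\hd{Bibliography}

{\small
\begin{enumerate}
\item Ivanenko D., {\it Asymptotically optimal estimator of the
parameter of semi-linear autoregression,} arXiv:0707.1384 (2007).
\item Godambe V. P., {\it The foundations of finite sample estimation
in stochastic processes,} Biometrika {\bf 72} (1985), 419--428.
\item Carroll R. J., {\it Adapting for heteroscedasticity in linear
models,} Ann. Statist. {\bf 10} (1982), 1224--1233.
\item Robinson P. M., {\it Asymptotically efficient estimation in the
presence of heteroskedasticity of unknown form,} Econometrica {\bf 55}
(1987), 875--891.
\item Wefelmeyer W., {\it Adaptive estimators for parameters of the
autoregression function of a Markov chain,} J. Statist. Plann.
Inference {\bf 58} (1997), 389--398.
\item Hansen B. E., {\it Regression with nonstationary volatility,}
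Econometrica {\bf 63} (1995), 1113--1132.
\item Xu K.-L., Phillips P. C. B., {\it Adaptive estimation of
autoregressive models with time-varying variances,} J. Econometrics
{\bf 142} (2008), 265--280.
\item Boswijk H. P., Zu Y., {\it Adaptive wild bootstrap tests for a
unit root with non-stationary volatility,} Econometrics J. {\bf 21}
(2018), 87--113.
\item Young E. H., Shah R. D., {\it Sandwich boosting for accurate
estimation in partially linear models for grouped data,} J. Roy.
Statist. Soc. B {\bf 86} (2024).
\item Sueishi N., {\it Semiparametric efficiency bounds for moment
restriction models with time series observations,} arXiv:2612.30007
(2026).
\item Bloomfield P., Watson G. S., {\it The inefficiency of least
squares,} Biometrika {\bf 62} (1975), 121--128.
\item Rakhlin A., Sridharan K., Tewari A., {\it Online learning via
sequential complexities,} J. Mach. Learn. Res. {\bf 16} (2015),
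155--186.
\item Littlestone N., {\it Learning quickly when irrelevant attributes
abound,} Machine Learning {\bf 2} (1988), 285--318.
\item Ben-David S., P\'al D., Shalev-Shwartz S., {\it Agnostic online
learning,} Proc. COLT (2009).
\item Koolen W. M., van Erven T., {\it Second-order quantile methods
for experts and combinatorial games,} Proc. COLT (2015).
\item Aiyer S., Mansour Y., Moran S., Shao H., Waknine T., {\it
Scale-sensitive shattering: learnability and evaluability at optimal
scale,} arXiv:2605.13684 (2026).
\item Lai T. L., Siegmund D., {\it Fixed accuracy estimation of an
autoregressive parameter,} Ann. Statist. {\bf 11} (1983), 478--485.
\item van der Vaart A. W., Wellner J. A., {\it Weak convergence and
empirical processes,} Springer, New York (1996).
\item Hodges W., {\it Encoding orders and trees in binary relations,}
Mathematika {\bf 28} (1981), 67--71.
\item Blyth C. R., {\it On minimax statistical decision procedures and
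their admissibility,} Ann. Math. Statist. {\bf 22} (1951), 22--42.
\end{enumerate}}

\end{document}
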